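# A model-free oracle property of randomized prediction bounds in varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary** Backfitting estimators of varying coefficient quantile models have an oracle variance when the model is correct, smooth and of fixed size. We prove a corresponding property for the coverage of prediction bounds, without assuming the model. The bounds are randomized: they come from conformalizing a piecewise polynomial fit on a random subsample. For i.i.d. data from any distribution, the coverage given the training sample and the cell of one covariate approaches its nominal level at the univariate rate, whatever the number of covariates. Suppose, in addition, that the response has a finite mean and a bounded conditional density, that the cells have comparable probabilities, and that a leverage condition holds, which for regular designs allows $o(n/\log n)$ parameters. Then, in all but a vanishing fraction of the cells, the coverage has a Bahadur expansion with the univariate variance. This variance is locally minimax among consistent rules. We also give the rate of the bounds when the model is correct and the error density is positive near zero, and a variant for more covariates than observations.

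**Keywords:** Backfitting, Bahadur representation, Conformal prediction, Oracle property, Quantile regression, Varying coefficient models.

## 1. INTRODUCTION

Additive models, and the varying coefficient models of Hastie and Tibshirani (1993), replace one smoothing problem in many variables by several problems in one variable. A central result about them is the oracle property: each component can be estimated with the variance that would be available if the others were known. Mammen et al. (1999) proved this for smooth backfitting in additive mean regression, and Lee et al. (2012) for a flexible class of varying coefficient models. Lee et al. (2010, 2014) treated conditional quantiles. In the last of these papers, the conditional $\alpha$-quantile of $Y$ given $X=(X_1,\dots,X_D)^\top$ is

$$m(x)=\sum_{j=1}^d x_j\sum_{k\in I_j}f_{jk}(x_k),\tag{1.1}$$

where $d\le D$ and the $I_j$ are known index sets with $j\notin I_j$. We write $N=\sum_j|I_j|$ for the number of coefficient functions.

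One motive for fitting (1.1) is to construct conditional prediction intervals. A wage interval, for instance, should have the stated coverage at each level of schooling and at each level of experience. The theory of Lee et al. (2014) supports this use when (1.1) is true, the $f_{jk}$ are smooth and $N$ is fixed. But (1.1) fails easily. In their simulation design, the quantile contains the term $|X_1e^{-X_3}+X_2/2|\,\Phi^{-1}(\alpha)$ with normal $X_1,X_2$, so the fitted model is misspecified unless $\alpha=1/2$.

Without a model, informative coverage given the whole of a continuous $X$ is impossible; see Lei and Wasserman (2014). Conrad et al. (2026) and Min et al. (2026) bound the error in this coverage through the regularity of the conditional law or the accuracy of a preliminary fit. Gibbs et al. (2025a) conformalized quantile regression on a $K$-dimensional space. They obtained exact coverage under every weight in that space, on average over training samples.

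A user has only one training sample, and less is known about coverage given that sample. Full conformal prediction has no general guarantee of this kind (Bian and Barber, 2023), although it has one for stable algorithms (Liang and Barber, 2025). For quantile regression, Jung et al. (2023) and Duchi (2025) gave bounds that grow with $K$. Duchi's are of order $(K/n)^{1/2}$ up to logarithms, before division by the probability of the conditioning event. In Gaussian linear models, Bai et al. (2021) found a coverage bias of order $K/n$, and Gibbs et al. (2025b) studied corrections for $K$ proportional to $n$. Bahadur expansions for series quantile regression require a power of $K$ above the first to be small relative to $n$; see, e.g., Belloni et al. (2019). The sequential method of Bastani et al. (2022) depends only logarithmically on the number of groups, but comes with no limit distribution.

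In this paper, we show that an oracle property holds for coverage even when (1.1) is false. Let $A$ be a cell of one covariate, and let $\hat\alpha(A)$ be the coverage given $X\in A$ and the training sample. We construct a randomized bound for which $\hat\alpha(A)-\alpha$ has mean zero and is of order $\{nP(A)\}^{-1/2}$, for every distribution and every $K$. Under the moment, density and leverage conditions of Section 3, we obtain

$$\{nP(A)\}^{1/2}\{\hat\alpha(A)-\alpha\}\to\mathcal N\big(0,\alpha(1-\alpha)\big)\tag{1.2}$$

in distribution, for all but a vanishing fraction of the cells of a balanced partition. This is the limit for the sample quantile within $A$, which ignores all other covariates. Calibrating along the other covariates therefore costs nothing to first order. No smoothness or identifiability is needed, and for regular designs $K$ may be any sequence of order $o(n/\log n)$.

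Two ideas are borrowed. The conformal construction, with its monotonicity, exact mean coverage and interpolation bound, is due to Gibbs et al. (2025a). Aden-Ali et al. (2023) averaged over sample sizes and combined forward and reverse martingales to bound prediction risks; the reverse argument is also familiar from Vovk et al. (2005). Our main step is to apply the two martingales to the difference between the fitted and the population coverage indicators. The balance equations of the fit then give a Bahadur expansion whose remainder is negligible under mere consistency.

Section 2 describes the bounds and Section 3 gives their properties. Section 4 treats very many covariates. Proofs are in the Appendix.

## 2. PREDICTION BOUNDS FROM BACKFITTING

Fix $0<\alpha<1$. The training sample $\mathcal D=\{(X^i,Y^i):1\le i\le n\}$ and a future observation $(X,Y)$ are i.i.d. with law $P$. We abbreviate $P(X\in A)$ to $P(A)$.

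Let the smoothing variables take values in $[0,1]$, and divide this interval into cells of length $h$. Let $\mathcal F$ consist of the functions (1.1) in which every $f_{jk}$ is a polynomial of degree at most $q$ on each cell. Its dimension is $K\le(q+1)N/h$. We take $x_1\equiv1$ and let $I_1$ contain all smoothing variables. Then $\mathcal F$ contains the indicator of every cell of every smoothing variable. If $x_j$ is binary and $k\in I_j$, it also contains the indicators of the events $\{x_j=1,\ x_k\in\text{cell}\}$.

For a sample $S=\{(x^i,y^i):1\le i\le t\}$, the fit minimizes

$$\sum_{i=1}^t\tau_\alpha\big(y^i-f(x^i)\big),\qquad f\in\mathcal F,\tag{2.1}$$

where $\tau_\alpha(u)=u\{\alpha-I(u<0)\}$. For $q=0$ and the kernel $h^{-1}I(u,v\text{ lie in the same cell})$, both the ordinary and the smooth backfitting updates of Lee et al. (2014) are blockwise minimizations of (2.1). We use the exact, unrestricted minimum.

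Since $\tau_\alpha(u)=\max_{0\le c\le1}(\alpha-c)u$, linear programming duality shows that this minimum equals the maximum of $\sum_i(\alpha-c_i)y^i$ over $c\in[0,1]^t$, subject to

$$\sum_{i=1}^t(c_i-\alpha)\,w(x^i)=0\qquad\text{for all }w\in\mathcal F.\tag{2.2}$$

We choose the maximizer of least Euclidean norm and call its entries the *scores*. They are measurable in the sample and are permuted along with it. The numbers $1-c_i$ are the regression rank scores of Gutenbrunner and Jurečková (1992). For any minimizer $\hat f$ of (2.1), we have $c_i=1$ if $y^i<\hat f(x^i)$, and $c_i=0$ if $y^i>\hat f(x^i)$.

Let $c(x,y;S)$ be the score of $(x,y)$ after it is appended to $S$. The constraints do not involve $y$. If $c$ and $c'$ are the last entries of any maximizers for the values $y$ and $y'$, adding the two optimality inequalities gives

$$(c'-c)(y'-y)\le0.\tag{2.3}$$

Thus $c(x,y;S)$ is non-increasing in $y$.

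Fix an integer $1\le M\le n/2$. To predict at $x$, proceed as follows.

1. Draw an integer uniformly from $\{1,\dots,M\}$, and delete that many randomly chosen observations from $\mathcal D$. Call the remaining sample $S$.
2. Independently draw $U$ uniformly from $(0,1)$, and put $\Gamma(x)=\{y:c(x,y;S)\ge U\}$.

The set $\Gamma(x)$ is a left half-line, possibly empty or the whole line. Its end point $Q(x)\in[-\infty,\infty]$ is the prediction bound. Step 2 is the procedure of Gibbs et al. (2025a). Two-sided intervals can be formed from two levels $\alpha$.

The random choices are made afresh for each prediction, and our coverage probabilities average over them. For a weight $w$ and an event $A$, define

$$e(w)=E\big[w(X)\{I(Y\in\Gamma(X))-\alpha\}\mid\mathcal D\big],\qquad\hat\alpha(A)=P\big(Y\in\Gamma(X)\mid X\in A,\mathcal D\big).$$

Then $\hat\alpha(A)-\alpha=e(I_A)/P(A)$.

## 3. FINITE-SAMPLE AND ASYMPTOTIC THEORY

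The theorems of this section hold for any non-random linear space $\mathcal F$ of finite dimension $K\ge1$. Let $P_t$ be the empirical distribution of the first $t$ observations. For a measurable function $g$, put

$$b_g(x,y)=I\big(y\le g(x)\big)-\alpha,\qquad\Delta_g=\big|I(Y\in\Gamma(X))-I(Y\le g(X))\big|.$$

Thus $\Delta_g$ indicates that $Q$ and $g$ disagree about whether the future observation is covered.

**Theorem 3.1.** *The following hold for every $P$, $\mathcal F$ and $1\le M\le n/2$.*

*(a) $Ee(w)=0$ for every integrable $w\in\mathcal F$.*

*(b) For every subspace $\mathcal G\subset\mathcal F$ of square integrable functions,*

$$E\sup\{e(w)^2:w\in\mathcal G,\ Ew(X)^2\le1\}\le4\dim(\mathcal G)/M.$$

*(c) If $w\in\mathcal F$, $|w|\le1$ and $z>0$, then with probability at least $1-2e^{-z}$,*

$$|e(w)|\le9\{zEw(X)^2/M\}^{1/2}+4z/M.$$

*(d) For every non-random $g$ and every square integrable $w\in\mathcal F$,*

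$$E\big\{e(w)+(P_n-P)(wb_g)\big\}^2\le\frac4M\,E\big[w(X)^2\Delta_g\big].\tag{3.1}$$

Part (a) is the exactness property of Gibbs et al. (2025a). None of the other bounds involves $K$. Let $M$ be proportional to $n$. If $\mathcal G$ is the block belonging to one smoothing variable, and this block has a bounded number of coefficient functions, then (b) gives the univariate rate $1/(nh)$. If all cells have probability of order at least $h$, then (c) controls every cell of every smoothing variable at once, with error $O_p(\{\log(2D/h)/(nh)\}^{1/2})$.

Coverage alone does not make a bound useful. The rule that reports the whole line with probability $\alpha$, and the empty set otherwise, has perfect coverage, and our rule can reduce to it when $K\ge n$. We now give conditions under which $Q$ is informative. They also make the remainder in (3.1) negligible.

**Assumption 3.1.** $E|Y|\le B$, and the conditional distribution function $F(\cdot\mid x)$ of $Y$ given $X=x$ has a density bounded by $L$.

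**Assumption 3.2.** The functions in $\mathcal F$ are square integrable, and $f(x)^2\le\Lambda Ef(X)^2$ for all $f\in\mathcal F$ and all $x$ in the covariate space.

Assumption 3.2 is the usual leverage condition of series estimation, and it implies $\Lambda\ge K$. For the space of Section 2, Lemma A.2 gives $\Lambda\le CN/h$ under simple design conditions. These conditions hold for fixed $D$ when the regressors are bounded and Assumption 3.1 of Lee et al. (2014) is satisfied.

Let $f^*$ minimize $\rho(f)=E\tau_\alpha(Y-f(X))$ over $\mathcal F$. It need not be unique or close to $m$. In asymptotic statements, $P$ and $\mathcal F$ may depend on $n$, while $\alpha$, $B$, $L$ and constants denoted by $c_0>0$ stay fixed.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $n\ge3$.*

*(a) With a constant $C$ depending only on $\alpha$,*

$$E\big|F(Q(X)\mid X)-F(f^*(X)\mid X)\big|=E\Delta_{f^*}\le C(BL)^{1/2}\Big(\frac{\Lambda\log n}{n}\Big)^{1/4}.$$

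*(b) Suppose that $\Lambda\log n=o(n)$ and $M\ge c_0n$. Let $A_1,\dots,A_J$ partition the covariate space, with $I_{A_l}\in\mathcal F$ and $P(A_l)\ge c_0/J$. Then*

$$\hat\alpha(A_l)-\alpha=-\frac1{nP(A_l)}\sum_{i=1}^nI_{A_l}(X^i)\big\{I(Y^i\le f^*(X^i))-\alpha\big\}+R_l,\tag{3.2}$$

*where $\sum_lP(A_l)ER_l^2=o(J/n)$. Consequently,*

$$E\sum_{l=1}^JP(A_l)\{\hat\alpha(A_l)-\alpha\}^2=\{1+o(1)\}\,\alpha(1-\alpha)\frac Jn.\tag{3.3}$$

*Moreover, (1.2) holds uniformly over the cells outside a non-random set of $o(J)$ cells.*

For the cells of one smoothing variable, the right-hand side of (3.3) is asymptotic to $\alpha(1-\alpha)/(nh)$. Under the conditions of Lemma A.2, this holds whenever $N\log n=o(nh)$. The limit depends neither on the error density nor on the distance between $m$ and the model, and it contains no bias term.

Next, we show that the bound keeps the usual rate of estimation when the model is adequate.

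**Assumption 3.3.** The conditional density of $Y$ given $X=x$ is at least $c_0$ on $[m(x)-c_0,m(x)+c_0]$.

**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold with $\Lambda\log n=o(n)$. Suppose that $a_n^2=\inf_{f\in\mathcal F}E\{f(X)-m(X)\}^2\to0$, and put $r_n=(K/n)^{1/2}+a_n$. Then*

$$Q(X)-m(X)=O_p(r_n).$$

*If also $M\ge c_0n$, then (1.2) holds for every sequence of events with $I_A\in\mathcal F$ and $P(A)/r_n\to\infty$.*

For example, suppose that (1.1) holds with fixed $N$ and twice continuously differentiable coefficients, and that the conditions of Lemma A.2 hold. Taking $q=1$ and $h$ of order $n^{-1/5}$ gives $r_n=O(n^{-2/5})$, the rate of Lee et al. (2014). In this case, (1.2) holds in every cell.

The variance in (1.2) cannot be improved by a rule that is consistent. Let $A$ and $g$ satisfy $P(Y\le g(X)\mid X\in A)=\alpha$. This holds for $g=m$ under Assumption 3.1, and for $g=f^*$ in the setting of Theorem 3.2 when $I_A\in\mathcal F$. Call a sequence of possibly randomized prediction rules *consistent on $A$* if $E(\Delta_g\mid X\in A)\to0$ under $P$. Let $P^\theta$ have density $1+\theta I_Ab_g$ with respect to $P$, and write $E_\theta$ and $\hat\alpha_\theta$ for expectation and coverage under $P^\theta$. Put

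$$\mathcal R_n(H)=\sup_{|\theta|\le H\{nP(A)\}^{-1/2}}nP(A)\,E_\theta\{\hat\alpha_\theta(A)-\alpha\}^2.$$

**Theorem 3.4.** *Suppose that $nP(A)\to\infty$. Every sequence of rules that is consistent on $A$ satisfies*

$$\lim_{H\to\infty}\liminf_{n\to\infty}\mathcal R_n(H)\ge\alpha(1-\alpha).$$

*If $I_A\in\mathcal F$, $M\ge c_0n$ and the rule of Section 2 is consistent on $A$, then this rule satisfies $\limsup_n\mathcal R_n(H)\le\alpha(1-\alpha)$ for every $H$.*

The proofs of Theorems 3.2 and 3.3 establish consistency on every event for which they assert (1.2). Our expansions concern coverage, not the individual coefficient functions. We do not know whether they remain true without the random deletion in Step 1.

## 4. VERY MANY COVARIATES

When $N$ is large compared with $n$, the equations (2.2) are too many. We then require balance only up to sampling error, in the spirit of the multiresolution conditions of Davies and Kovac (2001). This also removes the bandwidth.

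Suppose that $|x_j|\le1$ for $j\le d$. Let $\mathcal W$ consist of the functions $x_jI(x_k\in T)$, where $j\le d$, $k\in I_j$ and $T$ is any interval. In the definition of the scores, replace (2.2) by

$$\Big|\sum_{i=1}^t(c_i-\alpha)w(x^i)\Big|\le\Big\{\ell\sum_{i=1}^tw(x^i)^2\Big\}^{1/2}\qquad\text{for all }w\in\mathcal W,\tag{4.1}$$

with $\ell=2\log(nN)$. These are finitely many linear constraints, and $c_i\equiv\alpha$ satisfies them. Inequality (2.3) still holds, and $\Gamma$, $Q$ and $e$ are defined as before.

**Theorem 4.1.** *Let the regressors be bounded by one, and let $1\le M\le n/2$.*

*(a) There is an absolute constant $C$ such that, for every $P$, with probability at least $1-1/n$,*

$$|e(w)|\le C\Big\{\frac{Ew(X)^2\log(nN)}M\Big\}^{1/2}+\frac{C\log(nN)}M\qquad\text{for all }w\in\mathcal W.$$

*(b) Suppose that the conditional density of $Y$ is bounded by $L$ and that (1.1) holds. Let $V=\sum_{j,k}\{\sup|f_{jk}|+\mathrm{TV}(f_{jk})\}$, where $\mathrm{TV}$ denotes total variation. Then*

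$$E\big|F(Q(X)\mid X)-\alpha\big|\le6(LV)^{1/2}\Big\{\frac{\log(nN)}n\Big\}^{1/4}+\frac2{n^2}.$$

By (a), every window $A=\{x_k\in T\}$ of every smoothing variable has coverage error of order at most $\{\log(nN)/(MP(A))\}^{1/2}$. By (b), the coverage given the whole of $X$ also tends to $\alpha$ if the model holds and $V^2\log(nN)=o(n)$. Neither part restricts the dependence between the covariates.

## APPENDIX: PROOFS OF RESULTS

Sums over $t$ run from $n-M+1$ to $n$. Let $S_t$ consist of the first $t$ observations, with scores $c_1^t,\dots,c_t^t$. Norms and inner products refer to the law of $X$, and $v=\alpha(1-\alpha)$.

**Proof of Theorem 3.1:** Let $\mathcal A_t=\sigma(S_t)$. Let $\mathcal B_t$ consist of the events in $\mathcal A_n$ that are invariant under permutations of the first $t$ observations. The $\mathcal A_t$ increase and the $\mathcal B_t$ decrease. Put

$$\xi_t=w(X^t)(c_t^t-\alpha),\qquad e_t=\int w(x)\{c(x,y;S_{t-1})-\alpha\}\,dP(x,y).$$

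The variable $\xi_t$ is measurable with respect to both $\mathcal A_t$ and $\mathcal B_{t-1}$. Conditioning on $\mathcal B_t$ averages over the orderings of $S_t$. Hence

$$E(\xi_t\mid\mathcal A_{t-1})=e_t,\qquad E(\xi_t\mid\mathcal B_t)=\frac1t\sum_{i=1}^tw(X^i)(c_i^t-\alpha),\qquad e(w)=E\Big(\frac1M\sum_te_t\Bigm|\mathcal B_n\Big).\tag{A.1}$$

The middle expression vanishes by (2.2). This proves (a).

For a bounded non-random function $b(x,y)$, put $\zeta_t=\xi_t-w(X^t)b(X^t,Y^t)$. By (A.1),

$$E(\zeta_t\mid\mathcal A_{t-1})=e_t-P(wb),\qquad E(\zeta_t\mid\mathcal B_t)=-P_t(wb).$$

Therefore

$$\sum_t\{e_t+(P_t-P)(wb)\}=\sum_t\{\zeta_t-E(\zeta_t\mid\mathcal B_t)\}-\sum_t\{\zeta_t-E(\zeta_t\mid\mathcal A_{t-1})\}.\tag{A.2}$$

On the right are a sum of reverse martingale differences and a sum of forward martingale differences. Each has second moment at most $\sum_tE\zeta_t^2$. Divide (A.2) by $M$ and condition on $\mathcal B_n$, which turns $P_t$ into $P_n$. Jensen's inequality gives

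$$E\{e(w)+(P_n-P)(wb)\}^2\le\frac4{M^2}\sum_tE\zeta_t^2.\tag{A.3}$$

With $b=0$, we obtain $Ee(w)^2\le4\|w\|_2^2/M$. Summing over an orthonormal basis of $\mathcal G$ proves (b).

With $b=b_g$, we have $\zeta_t^2\le w(X^t)^2|c_t^t-I(Y^t\le g(X^t))|$. Integrating over $U$ in the definition of $\Gamma$ shows that

$$E[w(X)^2\Delta_g]=\frac1M\sum_tE\big[w(X^t)^2\,|c_t^t-I(Y^t\le g(X^t))|\big].\tag{A.4}$$

Together with (A.3), this proves (d).

For later use, we prove (c) assuming only that $w$ satisfies the inequality in (4.1) for some $\ell\ge0$, and with $z$ replaced by $z'=z+\ell/8$ in the bound. Put $\sigma^2=\|w\|_2^2$ and $W=\sum_{i=1}^nw(X^i)^2$, and let $|\lambda|\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (A.1) gives

$$E(e^{\lambda\xi_t}\mid\mathcal B_t)\le\exp\Big\{\frac{|\lambda|(\ell W)^{1/2}+\lambda^2W}t\Big\}\le\exp\Big\{\frac{\ell/4+2\lambda^2W}t\Big\}.$$

The variable $W$ is $\mathcal B_n$-measurable, and $\sum_t1/t\le2M/n\le1$. Condition successively, beginning with the smallest $t$, and then use $e^u\le1+2u$ on $[0,1]$. We obtain

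$$E\exp\Big(\lambda\sum_t\xi_t\Big)\le e^{\ell/4}E\exp(4\lambda^2MW/n)\le\exp(\ell/4+8\lambda^2M\sigma^2).$$

In the forward direction, $E(e^{-\lambda\xi_t}\mid\mathcal A_{t-1})\le\exp(-\lambda e_t+\lambda^2\sigma^2)$, so

$$E\exp\Big\{\lambda\sum_t(e_t-\xi_t)\Big\}\le\exp(\lambda^2M\sigma^2).$$

The Cauchy–Schwarz and Jensen inequalities now yield

$$E\exp\{\lambda Me(w)/2\}\le\exp(\ell/8+9\lambda^2M\sigma^2/2).$$

Thus, for $0<\lambda\le1/2$, we have $|e(w)|\le9\lambda\sigma^2+2z'/(\lambda M)$ with probability at least $1-2e^{-z}$. The choice $2\lambda=\min[1,\{z'/(M\sigma^2)\}^{1/2}]$ gives

$$|e(w)|\le9\sigma(z'/M)^{1/2}+4z'/M.\tag{A.5}$$

Part (c) is the case $\ell=0$. ∎

**Proof of Theorem 3.2:** The equality in (a) follows by conditioning on $X$ and $Q(X)$. Put $\delta_n=(\Lambda\log n/n)^{1/2}$. The density bound implies $E|Y|\ge1/(4L)$, so $BL\ge1/4$. We may therefore assume $\delta_n\le1$.

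With $\kappa=\min(\alpha,1-\alpha)$, we have $\rho(f)\ge\kappa(\|f\|_1-B)$ and $\rho(0)\le B$. Hence $f^*$ exists and lies in the interior of

$$\mathcal F_0=\{f\in\mathcal F:\|f\|_1\le4B/\kappa\},$$

and $\rho(f)-\rho(f^*)\ge2B$ on the boundary of $\mathcal F_0$. The first-order condition at $f^*$ is

$$P(wb_{f^*})=0\qquad\text{for all }w\in\mathcal F.\tag{A.6}$$

Let $\rho_t$ be the empirical version of $\rho$ on $S_t$, and put $\varepsilon^i=Y^i-f^*(X^i)$. The difference $c_i^t-I(\varepsilon^i\le0)$ has a non-negative product with $\varepsilon^i$. By (2.2) and duality,

$$\frac1t\sum_{i=1}^t|c_i^t-I(\varepsilon^i\le0)|\,|\varepsilon^i|=\rho_t(f^*)-\frac1t\sum_{i=1}^t(\alpha-c_i^t)Y^i=\rho_t(f^*)-\min_{\mathcal F}\rho_t=:G_t.\tag{A.7}$$

Let $Z=\sup_{f\in\mathcal F_0}|(\rho_t-\rho)(f)-(\rho_t-\rho)(f^*)|$. Lemma A.1 gives $EZ\le CB\delta_n$. If $Z<2B$, then $\rho_t>\rho_t(f^*)$ on the boundary of $\mathcal F_0$. By convexity, the minimum of $\rho_t$ is then attained in $\mathcal F_0$, and $G_t\le Z$. It follows that $\min(1,G_t/r)\le Z/r$ for $0<r\le2B$, whatever the value of $Z$.

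Separate the observations with $|\varepsilon^i|\le r$ from the others. By exchangeability and (A.7),

$$E|c_t^t-I(\varepsilon^t\le0)|\le P(|\varepsilon^t|\le r)+E\min(1,G_t/r)\le2Lr+CB\delta_n/r.$$

Take $r=(B\delta_n/L)^{1/2}$, which is at most $2B$. The identity (A.4) holds for any weight, and with $w\equiv1$ it gives (a).

For (b), put $\epsilon_l=E(\Delta_{f^*}\mid X\in A_l)$. By (3.1) and (A.6), the expansion (3.2) holds with $P(A_l)ER_l^2\le4\epsilon_l/M$. By (a),

$$\bar\epsilon:=\frac1J\sum_l\epsilon_l\le E\Delta_{f^*}/c_0\to0.$$

This proves the bound on the remainders. By (A.6), the variable $I_{A_l}b_{f^*}$ has mean zero and variance $vP(A_l)$. Minkowski's inequality then gives (3.3).

At most $J\bar\epsilon^{1/2}$ cells have $\epsilon_l>\bar\epsilon^{1/2}$. On the other cells, $nP(A_l)ER_l^2\to0$ uniformly. Also, $nP(A_l)\ge c_0n/J\to\infty$, because $J\le K\le\Lambda$. The Berry–Esseen inequality, applied to the leading term of (3.2), proves (1.2). ∎

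**Proof of Theorem 3.3:** All bounds below are uniform in the subsample size $s\in[n/2,n-1]$. Let $\hat f$ be a measurable minimizer of (2.1) on $S_s$. Put $\Psi(u)=\min(u^2,|u|)$, so that $\Psi(u+u')\le4\Psi(u)+4\Psi(u')$. We have

$$\rho(f)-\rho(m)=E\int_0^{f(X)-m(X)}\{F(m(X)+u\mid X)-\alpha\}\,du.$$

Assumptions 3.1 and 3.3 therefore give a constant $c_1>0$ such that

$$c_1P\Psi(f-m)\le\rho(f)-\rho(m)\le L\|f-m\|_2^2/2.$$

Choose $f_0\in\mathcal F$ with $\|f_0-m\|_2=a_n$, and let $r=C_1r_n$ for a large constant $C_1$. If $g\in\mathcal F$ and $P\Psi(g)=r^2$, then

$$\rho(f_0+g)-\rho(f_0)\ge c_1(r^2/4-a_n^2)-La_n^2/2\ge c_1r^2/8.$$

By Lemma A.1 and Markov's inequality, $\rho_s(f_0+g)>\rho_s(f_0)$ for all such $g$, except with probability at most $C(C_1^{-1}+\delta_n)$. Convexity along rays from $f_0$ then forces $P\Psi(\hat f-f_0)<r^2$. Hence

$$P\min(|\hat f-m|,1)\le\{P\Psi(\hat f-m)\}^{1/2}=O_p(r_n).\tag{A.8}$$

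We now compare $Q$ with $\hat f$. If $(x,\hat f(x))$ is appended to $S_s$, the old scores followed by $\alpha$ solve the enlarged dual problem. By (2.3), $c(x,y;S_s)\ge\alpha$ for $y<\hat f(x)$, and $c(x,y;S_s)\le\alpha$ for $y>\hat f(x)$. Thus, almost surely, $c(X,Y;S_s)=I(Y\le\hat f(X))$ unless this score lies in $(0,1)$.

Scores in $(0,1)$ occur only at points interpolated by the fit to the enlarged sample. Since the responses have conditional densities, almost surely no member of $\mathcal F$ interpolates more than $K$ points. By exchangeability,

$$P\{0<c(X,Y;S_s)<1\}\le K/(s+1).$$

Combining this with (A.8) and the density bound, we obtain for the subsample $S$ of Step 1

$$\eta_n:=E(\Delta_m\mid S)=E\big\{|F(Q(X)\mid X)-\alpha|\bigm|S\big\}=O_p(r_n).$$

Hence $F(Q(X)\mid X)-\alpha=O_p(r_n)$, and Assumption 3.3 gives $Q(X)-m(X)=O_p(r_n)$.

If $P(A)/r_n\to\infty$, then $nP(A)\to\infty$ and

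$$E(\Delta_m\mid X\in A)\le E\min\{1,\eta_n/P(A)\}\to0.$$

Now (1.2) follows from (3.1) with $g=m$ and the central limit theorem. ∎

**Proof of Theorem 3.4:** We use the van Trees argument; see Gill and Levit (1995). Put $p=P(A)$ and $\theta_0=H(np)^{-1/2}$, so that $\theta_0\to0$. Note that $P^\theta(A)=p$. Let $\psi(x,y)$ be the probability that the rule covers $y$ at $x$, given $\mathcal D$. Then

$$\hat\alpha_\theta(A)-\alpha=p^{-1}\int I_A(\psi-\alpha)(1+\theta b_g)\,dP.$$

Its derivative in $\theta$ is at least $v-G$, where

$$G=p^{-1}\int I_A\,|\psi-I(y\le g(x))|\,dP\in[0,1].$$

Consistency means that $EG\to0$. By the Cauchy–Schwarz inequality,

$$\sup_{|\theta|\le\theta_0}E_\theta G\le(1+\theta_0^2vp)^{n/2}(EG)^{1/2}\le e^{H^2v/2}(EG)^{1/2}\to0.\tag{A.9}$$

Give $\theta$ the prior density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$ on $[-\theta_0,\theta_0]$. Let $\Upsilon$ be the derivative in $\theta$ of the logarithm of the joint density of $(\theta,\mathcal D)$. Under this joint law,

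$$E\Upsilon^2\le\pi^2/\theta_0^2+nvp/(1-\theta_0).$$

Integration by parts in $\theta$ and (A.9) give $-E[\{\hat\alpha_\theta(A)-\alpha\}\Upsilon]\ge v-o(1)$. By the Cauchy–Schwarz inequality,

$$\liminf_n\mathcal R_n(H)\ge v^2/(v+\pi^2/H^2),$$

which proves the lower bound.

For the rule of Section 2, apply (3.1) under $P^\theta$ with $w=I_A$. The linear term has variance at most $(1+\theta_0)vp/n$. The remainder has second moment at most $4(1+\theta_0)pE_\theta G/M$, which is $o(p/n)$ uniformly in $\theta$ by (A.9). This proves the upper bound. ∎

**Proof of Theorem 4.1:** Fix $k$. Group the left half-lines $T$, including the empty set and the whole line, by the value of $\lfloor nP(X_k\in T)\rfloor$. Choose one half-line from each group. Every interval is a difference of two left half-lines, and the half-lines are nested. So there are at most $(n+1)^2$ fixed intervals such that every interval differs from one of them on a set of probability at most $2/n$.

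This gives at most $N(n+1)^2$ weights in $\mathcal W$. Apply (A.5) to each, with $z=\log\{2nN(n+1)^2\}$. Replacing any $w\in\mathcal W$ by its representative changes each of $e(w)$ and $\|w\|_2^2$ by at most $2/n$. This proves (a).

For (b), put $\varepsilon^i=Y^i-m(X^i)$ and $c_i^\circ=I(\varepsilon^i\le0)$. Given the covariates, the $c_i^\circ$ are independent Bernoulli variables with mean $\alpha$. There are at most $Nn^2$ non-trivial conditions in (4.1). By Hoeffding's inequality, $c^\circ$ satisfies all of them except with probability at most $2Nn^2e^{-2\ell}\le2/n^2$. When it does, optimality gives

$$\sum_{i\le t}(c_i^t-c_i^\circ)Y^i\le0.$$

Write each $f_{jk}$ as the sum of its first value and its increments along the ordered sample values of $X_k$. This expresses $m$, on the sample, as a combination of members of $\mathcal W$ whose coefficients have absolute sum at most $V$. If both $c^t$ and $c^\circ$ satisfy (4.1), it follows that

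$$\sum_{i\le t}|c_i^t-c_i^\circ|\,|\varepsilon^i|=\sum_{i\le t}(c_i^t-c_i^\circ)\{Y^i-m(X^i)\}\le2V(\ell t)^{1/2}.$$

By exchangeability, for every $r>0$,

$$E|c_t^t-c_t^\circ|\le2Lr+2V(\ell/t)^{1/2}/r+2/n^2.$$

Minimizing over $r$, and using $t\ge n/2$ and (A.4), completes the proof. ∎

The next lemma is related to the bounds used in embedding subspaces of $L_1$; see Talagrand (1990).

**Lemma A.1.** *Let Assumptions 3.1 and 3.2 hold, with $n\ge3$, $\delta_n=(\Lambda\log n/n)^{1/2}\le1$ and $n/2\le t\le n$. For fixed $f_0\in\mathcal F$, put $\nu(g)=(\rho_t-\rho)(f_0+g)-(\rho_t-\rho)(f_0)$. With an absolute constant $C$ and suprema over $g\in\mathcal F$,*

$$E\sup_{\|g\|_1\le r}|\nu(g)|\le Cr\delta_n\qquad(r>0),$$

$$E\sup_{P\Psi(g)\le r^2}|\nu(g)|\le C\{r(K/n)^{1/2}+r^2\delta_n\}\qquad(0<r\le1).$$

**Proof:** The check function is Lipschitz with constant at most one. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) therefore bound each expectation by $4E\sup|t^{-1}\sum_{i\le t}\sigma_ig(X^i)|$, where the $\sigma_i$ are independent random signs.

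Let $\phi_1,\dots,\phi_K$ be an orthonormal basis of $\mathcal F$, and put

$$k(x,x')=\sum_l\phi_l(x)\phi_l(x'),\qquad u(x)=\frac1t\sum_{i=1}^t\sigma_ik(x,X^i).$$

Then $t^{-1}\sum_i\sigma_ig(X^i)=\langle u,g\rangle$ and $E\|u\|_2^2=K/t$. Assumption 3.2 gives $|k|\le\Lambda$, $Ek(x,X)^2\le\Lambda$, and $\|g\|_\infty\le\Lambda\|g\|_1$ for $g\in\mathcal F$.

By Bernstein's inequality, $P\{|u(x)|>9\delta_n\}\le2n^{-5}$ for each $x$. Since $|u|\le\Lambda\le n$, the variable $\gamma=\Lambda\|uI(|u|>9\delta_n)\|_1$ has mean at most $2n^{-3}$. For $g\in\mathcal F$ and any function $g'$ with $|g'|\le|g|$,

$$|\langle u,g'\rangle|\le9\delta_n\|g'\|_1+\gamma\|g\|_1.$$

Taking $g'=g$ proves the first bound.

For the second, let $P\Psi(g)\le r^2\le1$ and take $g'=gI(|g|>1)$. Then $\|g'\|_1\le r^2$, $\|g-g'\|_2\le r$ and $\|g\|_1\le2r$. Therefore

$$|\langle u,g\rangle|\le r\|u\|_2+9\delta_nr^2+2\gamma r,$$

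and taking expectations proves the claim. ∎

**Lemma A.2.** *Let $\mathcal F$ be the space of Section 2. Suppose that each regressor is bounded by one and is either constant or has variance at least $c_0$. Suppose that each smoothing variable has a density of at least $c_0$ on $[0,1]$. Finally, suppose that $Ef(X)^2\ge c_0Ef(X')^2$ for all $f\in\mathcal F$, where $X'$ has independent coordinates with the same marginal laws as $X$. Then Assumption 3.2 holds with $\Lambda\le CN/h$, where $C$ depends only on $c_0$ and $q$.*

**Proof:** Work first under the law of $X'$. Let $\tilde x_j$ be the standardized version of $x_j$, or zero if $x_j$ is constant. Then $\tilde x_j^2\le4/c_0$ for $j\le d$.

For each smoothing variable $x_k$, choose an orthonormal basis $\Phi_k$ of the piecewise polynomials of degree at most $\max(q,1)$ that contains $1$ and $\tilde x_k$. Norm equivalence for polynomials on a cell and the lower bound on the density give

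$$\sum_{\phi\in\Phi_k}\phi(x_k)^2\le C/h.$$

Consider the functions $\phi(x_k)$ and $\tilde x_j\phi(x_k)$ for $j\le d$, $k\in I_j$ and $\phi\in\Phi_k$. After zeros and repetitions are removed, they are distinct tensor products of orthonormal functions, because $j\notin I_j$. Hence they are orthonormal. Their span contains $\mathcal F$, and their squares sum to at most $CN/h$.

The Cauchy–Schwarz inequality gives $f(x)^2\le(CN/h)Ef(X')^2$ for $f\in\mathcal F$. The last hypothesis now completes the proof. ∎
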